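# RCC Can Compute Every FSA, with Any Non-Monotone Lipschitz Transfer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Cascade Correlation (RCC) networks cannot model certain finite-state automata (FSA) when their units are sigmoidal (Giles et al., 1995; Kremer, 1996) or take a fixed, finite number of values (Ring, 1998). Ring attributed the failure to the network's structure and extended the claim to radial-basis units. It is shown here that, for a locally Lipschitz transfer function, RCC networks with bounded unit values and an output margin can model every FSA *if and only if the function is not monotone*. If the function has a smooth, nondegenerate extremum, as the Gaussian, GELU and SiLU do, then three self-connected units and polynomially many memoryless units suffice, and the network tolerates sufficiently small noise. With such a function, a *constant* number of units can also evaluate any Boolean circuit in polynomial time, using weights of polynomially many bits that depend on the circuit.

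## 1 Introduction

In an RCC network (Fahlman, 1991), information passes upward from unit to unit and never returns, except along the link from a unit to itself. The same restriction reappears in recent networks with element-wise recurrence (Li et al., 2018). The question considered here is how much computational power the restriction really costs.

A network with units $U_0,\dots,U_{N-1}$ and transfer function $f:\mathbb R\to\mathbb R$ obeys

$$V_x(t)=f\Big(w_xV_x(t-1)+\sum_{y<x}w_{xy}V_y(t)+b_x(i(t))\Big). \tag{1}$$

Here $V_x(t)$ is the value of $U_x$, and $i(t)$ is the input letter, drawn from a finite alphabet $\Sigma$. The term $b_x(a)$ combines the bias with the input weight for letter $a$. The argument of $f$ is the unit's *net input*. The weights and the initial values $V_x(0)$ are real constants. A unit is *recurrent* if $w_x\ne0$ and *memoryless* otherwise. All connections are first-order, so neither the input nor the lower units can alter a self-weight.

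Let an FSA have state set $Q$, and let $q(t)$ be its state after $t$ letters. A network *models* the FSA if two conditions hold:

1. The unit values are bounded, uniformly over all inputs and times.
2. For each $q\in Q$ there is an affine function of the unit values that, for all inputs and all $t\ge1$, is within $1/4$ of $1$ when $q(t)=q$ and within $1/4$ of $0$ otherwise.

The network therefore gets one step per letter, with no pauses and no delay.

Three results are proved.

- For locally Lipschitz $f$, every FSA can be modeled if and only if $f$ is not monotone (Theorem 1).
- If $f$ has a smooth, nondegenerate extremum, every FSA is modeled by a network of polynomial size with only three recurrent units. The network tolerates a level of noise that depends on $f$ and the FSA (Theorem 2).
- For the same smooth functions, a constant number of units evaluates any Boolean circuit, given polynomially many steps and circuit-dependent weights of polynomial precision (Theorem 3).

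## 2 Existing Proofs

Giles et al. (1995) and Kremer (1996) bounded the periods with which sigmoid and threshold RCC networks can respond to constant or periodic input. Ring (1998) sought a limitation that would hold for any transfer function. He argued that units with $k$ possible values cannot model a ring of $k+1$ states whose inputs exchange neighboring states. He then carried the conclusion over to continuous functions with finitely many fixed points, naming radial-basis functions among them.

That some FSA defeats all networks of $k$-valued units is not disputed here. The passage to continuous functions, however, fails. A Gaussian unit has finitely many fixed points, but this bounds neither its periods nor the number of states it can keep apart under changing input. By Theorem 2, Gaussian networks model all of Ring's automata.

Knorozova and Ronca (2024) showed that the regular languages recognized by cascades of sign or tanh units with positive self-weights are the star-free ones. They asked whether the architecture or the transfer function is responsible for the missing languages. Using the theorem of Krohn and Rhodes (1965), they showed that units implementing all finite simple groups would suffice, and they supplied a second-order unit for the group of order two. Theorem 1 answers their question, using first-order units and no group decomposition.

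Results on *linear* self-connections are negative. At finite precision, stacks of complex diagonal linear units track only solvable groups (Shakerinava et al., 2026; see also Merrill et al., 2024). The simulations of circuits and Turing machines by Siegelmann and Sontag (1994) and Merrill et al. (2026) use piecewise-linear units with feedback between different units. Rojas and Yampolsky (2026) obtain Turing completeness from the logistic map at a special parameter. That result concerns computability, whereas Section 5 concerns polynomial-time computation by time-varying quadratic maps.

Several ideas below are borrowed. Buffering a block of input and applying its effect during the next block was used for matrix-valued recurrences by Peng et al. (2025). It is related to Friedman's (1966) realization of sequential machines with one feedback loop. The view of a non-monotone map as a fold is familiar from deep feedforward networks (Montúfar et al., 2014). Storing data and programs in the digits of a real number follows Siegelmann and Sontag (1994). The main new steps are Lemmas 2 and 5.

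## 3 Details of the Proof

The net input $z(t)$ of a recurrent unit with self-weight $w$ satisfies

$$z(t)=G_{u(t)}(z(t-1)),\qquad G_u(z)=wf(z)+u,$$

where the *control* $u(t)$ comes from the input and the lower units. Call a finite sequence of controls a *schedule*. A schedule *realizes* a map $\tau:C\to\mathbb R$ if the composition of its maps $G_u$ agrees with $\tau$ on $C$.

The lower units cannot see which point of $C$ the unit occupies. The proof shows that they do not need to: every rearrangement of a suitable set $C$ can be carried out blindly. The first lemma provides the means of computing controls.

**Lemma 1** *Let $f$ be continuous and not affine. Every real function on a finite subset of $\mathbb R^m$ is an affine combination of the values of finitely many memoryless units.*

**Proof:** If $f$ is not a polynomial, linear combinations of the functions $f(\vec w\cdot\vec y+b)$ are dense among the continuous functions on each compact set (Leshno et al., 1993). On a finite set, a dense linear subspace contains every function.

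If $f$ is a polynomial of degree at least two, its finite differences give $y$ and $y^2$. Squares give products, so a cascade of memoryless units gives all polynomials, and these interpolate. ∎

In the next two lemmas, $f$ is locally Lipschitz and not monotone. There are then points $a<r<b$ such that $f(r)$ lies strictly above, or strictly below, both $f(a)$ and $f(b)$. Replacing $(f,w)$ by $(-f,-w)$ leaves $G_u$ unchanged, so assume it lies above. Put

$$J=\big(\max\{f(a),f(b)\},\,f(r)\big),\qquad w=\frac{4(b-a)}{|J|}.$$

**Lemma 2** *For every $k\ge2$ there are a set $C\subset[a,b]$ of $k$ points and a $\delta>0$ such that every map $C\to\mathbb R$ whose image has diameter less than $\delta$ is realized by a schedule of length $k$.*

**Proof:** Call $y\in J$ *regular* if $f$ has a nonzero derivative at every point of $[a,b]$ where it equals $y$. Almost every $y\in J$ is regular. Indeed, a Lipschitz function is differentiable outside a null set, maps null sets to null sets, and maps the zeros of its derivative to a null set.

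For regular $y$, let $p^+(y)$ and $p^-(y)$ be its leftmost and rightmost preimages in $[a,b]$. Since $f(a)<y$ and $f(b)<y$,

$$f'(p^+(y))>0>f'(p^-(y)).$$

Build trajectories $z_0(t),\dots,z_{k-1}(t)$ backward in time, starting from $z_j(k)=a$ for all $j$. Given the points $z_j(t+1)\in[a,b]$, choose $u^*_{t+1}$ so that all the numbers

$$y_j=\big(z_j(t+1)-u^*_{t+1}\big)/w$$

are regular. They lie in $J$ for an open interval of choices, because their diameter is at most $|J|/4$, and almost every choice in that interval works. Set

$$z_j(t)=\begin{cases}p^-(y_j)&\text{if } j=t\ge1,\\ p^+(y_j)&\text{otherwise.}\end{cases}$$

For $j\ge1$, trajectory $j$ is the only one on a falling slope at time $j$, and it coincides with trajectory $0$ at all later times. In particular, the trajectories are distinct. They obey the same controls, so their starting points are distinct too. Let $C=\{z_j(0)\}$.

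Let $\Phi:\mathbb R^k\to\mathbb R^k$ send a schedule $(u_1,\dots,u_k)$ to the final positions of these points. It is continuous. By the chain rule it is differentiable at $u^*$, with Jacobian

$$M_{js}=\prod_{t=s}^{k-1}wf'(z_j(t)),\qquad 0\le j<k,\quad 1\le s\le k.$$

For $j\ge1$, the difference $M_{js}-M_{0s}$ vanishes when $s>j$. It is nonzero when $s=j$, since the two entries then have opposite signs. Also $M_{0k}=1$. Subtracting row $0$ from the other rows and moving it to the bottom thus gives a triangular matrix with nonzero diagonal. So $M$ is invertible.

For $y$ close enough to $\Phi(u^*)=(a,\dots,a)$, the map $u\mapsto u-M^{-1}(\Phi(u)-y)$ sends a small closed ball about $u^*$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(u)=y$. The image of $\Phi$ therefore contains a neighborhood of $(a,\dots,a)$. Changing $u_k$ translates all coordinates equally, so the image contains every tuple of sufficiently small diameter. ∎

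**Lemma 3** *With $C$ as in Lemma 2, there is an $L$ such that every map $C\to C$ is realized by a schedule of length $L$.*

**Proof:** First, every tuple of diameter $D$, where $0<D\le b-a$, is the image under some $G_u$ of a tuple of diameter at most $D/2$. To see this, let

$$m=\lfloor w|J|/D\rfloor\ge 2(b-a)/D.$$

For $0\le j\le m$, let $x_j$ be the first point of $[a,r]$ where $f$ equals $\inf J+jD/w$. These points increase with $j$, so some interval $[x_{j-1},x_j]$ has length at most $(b-a)/m\le D/2$. Its image under $wf$ contains an interval of length $D$. A suitable $u$ moves this interval over the given tuple. A tuple of diameter zero is trivially the image of another such tuple.

Now choose $\ell$ with $2^{-\ell}(b-a)<\delta$. Pull the target tuple back $\ell$ times and apply Lemma 2. This gives $L=k+\ell$. ∎

**Theorem 1** *Let $f$ be locally Lipschitz.*

*(a) If $f$ is not monotone, every FSA is modeled by an RCC network with transfer function $f$, in which each unit takes finitely many values.*

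*(b) If $f$ is monotone, no RCC network with transfer function $f$ models the FSA that counts its inputs modulo three.*

**Proof of (a):** Add a dummy letter that leaves every state unchanged, and regard it as the input at all times $t\le0$. Apply Lemma 3 with $k\ge\max\{|Q|,|\Sigma|+1\}$, and fix a schedule for each map $C\to C$. Assign distinct points of $C$ to the states, and separately to the letters. A map on states is extended to the rest of $C$ by the identity.

Two trajectories that receive the same controls, and give the same unit value at one step, coincide from the next step on. This has three consequences:

- The function $f$ is injective on $C$, because the identity map has a schedule.
- During the identity schedule, different starting points give different unit values at every step.
- For any given schedule, the unit's value at a given step determines the point of $C$ at which it will end.

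The network has three recurrent parts, with memoryless units between them.

*The clock.* Choose a constant $u$ with $G_u(a)<a$, $G_u(b)<a$ and $G_u(r)>b$. There are then disjoint compact intervals $I_0\subset[a,r)$ and $I_1\subset(r,b]$ whose images both contain $[a,b]$. When each interval in a closed chain covers the next, some periodic orbit follows the chain (Li and Yorke, 1975).

Take the chain that visits $I_1$ once and $I_0$ for the rest of $L(3L+1)$ steps. Its orbit has exactly that period. The net inputs along the orbit are distinct, and hence so are the unit values that produce them. One unit thus reveals $t$ modulo $L$ and modulo $3L+1$.

*The buffer.* Use $3L+1$ units, one for each residue of $t$ modulo $3L+1$. Fix $c_0\in C$. Each unit repeats a cycle that starts from net input $c_0$:

1. At a time $t$ in its residue class, it receives the control $c-wf(c_0)$, where $c$ is the point assigned to $i(t)$. Its net input becomes $c$.
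2. It runs the identity schedule twice.
3. It runs the schedule that sends all of $C$ to $c_0$.

These controls depend only on the clock and the current letter. Initialize the units as if they had always received the dummy letter. The clock and buffer then determine the *window*

$$W(t)=\big(t\bmod L;\ i(t-2L),\dots,i(t)\big).$$

*The state unit.* Its net input at time $0$ is the point assigned to the initial state. At times $mL+1,\dots,(m+1)L$, it runs the schedule for the map on states induced by the preceding block of letters, $i((m-1)L+1),\dots,i(mL)$. Its control is a function of $W(t)$. By induction, its net input at time $(m+1)L$ is the point assigned to $q(mL)$.

The state unit lags behind the input, but the output need not. Let $t=mL+s$ with $1\le s\le L$. The window identifies the running schedule and the position in it. The unit's value then determines where the schedule will end, and so determines $q(mL)$. Applying the last $s$ letters of the window gives $q(t)$.

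Every control and output is thus a function, on a finite set, of the current letter and the values of lower units. Lemma 1 implements each of them exactly.

**Proof of (b):** This extends the oscillation argument of Giles et al. (1995). Suppose a network models the counter. Under constant input it iterates a continuous map $F$. The set $\Omega$ of limit points of its bounded orbit is nonempty, compact, and mapped into itself by $F$.

Suppose the first $x$ coordinates of some $v\in\Omega$ are fixed by $F^2$. (For $x=0$ this holds trivially.) Along the orbit of $v$, the value of $U_x$ at even times iterates a single map

$$y\mapsto f\big(w_xf(w_xy+c)+c'\big).$$

This map composes two monotone maps of the same direction, so it is nondecreasing. The iterates are monotone and bounded, and they converge to a fixed point. Any limit point of the sequence $F^{2j}(v)$ therefore lies in $\Omega$ and has its first $x+1$ coordinates fixed by $F^2$.

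By induction, $F^2(v)=v$ for some $v\in\Omega$. Choose times $t_j$, all congruent modulo three, at which the network's values converge to $v$. Its values at times $t_j+2$ also converge to $v$. Yet one of its affine outputs is at least $3/4$ at times $t_j$ and at most $1/4$ at times $t_j+2$, a contradiction. ∎

## 4 Smooth Transfer Functions

The network of Theorem 1 relies on exact arithmetic. For the usual smooth non-monotone functions, this reliance can be removed.

Say that $f$ has a *smooth fold* if it is three times continuously differentiable near a point $r$ where $f'(r)=0\ne f''(r)$. The Gaussian $e^{-y^2}$, the sine, GELU and SiLU all have one.

Call a network of the form (1) *ideal* if each unit has transfer function $y$ or $y^2$. Since $4yz=(y+z)^2-(y-z)^2$, memoryless ideal units evaluate polynomials at a constant cost per arithmetic operation.

**Lemma 4** *Let $f$ have a smooth fold, and let $R\ge2$ and $0<\eta<1$. Take an ideal network of $N$ units whose weights and initial values have magnitude at most $R$. There is a network with transfer function $f$ and the same connections that, after an affine change of variable in each unit, matches the initial values and obeys each ideal equation to within $\eta$, as long as the ideal net inputs stay in $[-R,R]$. Its parameters can be rational numbers of $O(\log(NR/\eta))$ bits.*

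**Proof:** Fix $r'$ near $r$ with $f'(r')\neq0$. For $|y|\le R$ and small $hR$, Taylor's theorem gives

$$\frac{f(r'+hy)-f(r')}{hf'(r')}=y+O(hR^2),\qquad \frac{f(r+hy)-f(r)}{h^2f''(r)/2}=y^2+O(hR^3).$$

Take $h$ to be a small constant times $\eta/R^3$, and absorb the affine maps into the weights. The new parameters, and the sensitivity of each equation to them, are polynomial in $NR/\eta$. They can therefore be rounded as stated. ∎

**Theorem 2** *Let $f$ have a smooth fold. Every FSA is modeled by an RCC network with transfer function $f$ that has three recurrent units and a number of memoryless units polynomial in $|Q|+|\Sigma|$.*

*Moreover, for some $\varepsilon>0$ depending on $f$ and the FSA, the network still models the FSA if its weights and initial values are changed by at most $\varepsilon$, and arbitrary errors of at most $\varepsilon$ are added to every unit at every step.*

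**Proof:** It suffices to build an ideal network that tolerates small errors in its initial values and equations. Lemma 4 then uses up part of this tolerance. Since all values are bounded, small enough weight changes and noise fit into the remainder. The plan is that of Theorem 1(a), with $k=\max\{|Q|,|\Sigma|+1\}$ and each recurrent part made stable.

*The state unit.* Apply Lemma 2 to $y^2$, and rescale so that $G_u(z)=z^2+u$. Any tuple $(y_j)$ is the image under $G_u$ of $(\sqrt{y_j-u})$, whose diameter tends to zero as $u\to-\infty$. Hence *every* map $C\to\mathbb R$ has a schedule of length $k+1$.

Let $\gamma$ be a cyclic permutation of all of $C$. Realize it by first realizing $c\mapsto\sqrt{\gamma(c)-\min C}$ and then applying the control $\min C$. The point sent to $\min C$ passes through $0$, so the composition has derivative zero at that point. Repeating this $k$ times realizes the identity with derivative zero at every point of $C$. With this prefix, every map $C\to C$ has a schedule of one fixed length $O(k^2)$ whose derivative vanishes on $C$.

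Call a map *elementary* if it is a transposition or moves at most one point. Any map $\tau:C\to C$ factors, in polynomial time, into $2k$ elementary maps: first move each point to a representative of its fiber under $\tau$, and then permute. Use the concatenation of their schedules as the schedule for $\tau$. Its length is $L=O(k^3)$, and the unit takes only polynomially many values.

For small $\rho$, each of these schedules maps the $\rho$-neighborhood of each $c\in C$ into the $\rho/2$-neighborhood of $\tau(c)$. With small enough errors, it still maps into the $\rho$-neighborhood. The unit can thus be kept as close as desired to its exact trajectory, for all time, by making the errors in the unit and its controls small enough.

*The clock.* Let $g_m(c)$ be the $m$th iterate of $0$ under $z\mapsto z^2+c$. For $m\ge2$, let $c_m$ be the least zero of $g_m$ in $[-2,0)$. Here $c_2=-1$. Since $g_{m+1}(-2)=2$ and $g_{m+1}(c_m)=c_m<0$, the zero $c_{m+1}$ exists and is less than $c_m$.

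So at $c=c_L$ the point $0$ has period exactly $L$. The derivative around this cycle is zero, and the clock is stable in the same sense as the state unit.

*The buffer.* Number the letters $0,\dots,|\Sigma|$, with $0$ for the dummy. Use one linear unit,

$$Z(t)=Z(t-1)/B+i(t),\qquad Z(0)=0,$$

with $B\ge2$. Errors of size $\eta$ accumulate in it to at most $2\eta$.

By Hermite interpolation, some polynomial $H$ of degree less than $(|\Sigma|+1)(2L+1)$ satisfies $H(a+e)=a+O(e^{2L+1})$ at every letter $a$. Compute

$$Z_0=Z(t),\qquad Z_{j+1}=B\,(Z_j-H(Z_j)).$$

Since $Z(t-j)=i(t-j)+O(1/B)$, induction gives $Z_j=Z(t-j)+O(B^{j-2L-1})$ for $j\le2L$. Thus $H(Z_j)\to i(t-j)$ as $B\to\infty$, uniformly over inputs and times. The number of units used does not depend on $B$.

*Controls and outputs.* Interpolation polynomials convert the exact values of the clock, the letters and the state unit into indicator bits. From the bits for the clock and letters, a Boolean circuit of polynomial size finds the current elementary map and the position in its schedule. The control is a linear combination of the indicators of these pairs.

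A second such circuit finds $q(t)$. It looks up where the current elementary schedule will end, applies the remaining elementary maps, and then applies the letters of the current block. Boolean gates are polynomials, so controls and outputs are continuous functions computed by polynomially many ideal units.

Finally, fix the tolerances from the top down. Choose how close the state unit must stay for the outputs to be within $1/8$ of their exact values. This fixes the accuracy needed in its controls, and hence in the clock and letters. Then choose $B$ large enough, and last the permitted error in each unit. ∎

Casey (1996) showed that recurrent networks with bounded states that compute robustly under noise are limited to finite-state behavior. By Theorem 2, RCC networks with a smooth fold attain this limit.

## 5 Beyond Finite-State Automata

Feedback between units might still seem necessary for long sequential computations in a small network. This section shows that it is not, provided polynomial precision is available. Throughout, $\mathrm{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial.

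One quadratic unit will hold a queue of bits. The map $Y\mapsto Y^2-2$ doubles the angle in $Y=2\cos\theta$ (Ulam and von Neumann, 1947), and so shifts the digits of $\theta$. The difficulty lies in writing a digit. A small change of control alters $\theta$ by an amount that depends nonlinearly on the whole queue, and this corrupts later digits. The next lemma combines many small changes so that the unwanted dependence cancels to any prescribed order.

**Lemma 5** *For every $d\ge1$ there are $B_0=2^{\mathrm{poly}(d)}$ and $\kappa\in[2^{-\mathrm{poly}(d)},1/100]$ such that the following holds with*

$$\chi(X)=2\cos(2\pi/3+\kappa X).$$

*Let $B\ge B_0$ be a power of $4$, and let $y_0,\dots,y_7\in[0,8]$. Some schedule of $\log_2B$ maps $Y\mapsto Y^2+u$, with $|u|\le3$, sends*

$$\chi(j+e)\ \mapsto\ \chi(y_j+Be+e'),\qquad |e'|\le2B|e|^d,$$

*for all $j\in\{0,\dots,7\}$ and $|e|\le1/2$. All intermediate values lie in $[-2,2]$.*

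**Proof:** Let $K=8d$, $\kappa=2\pi4^{-D}$ and $\rho=4^K\kappa$. The integer $D$ will be chosen below, large enough that $\rho\le1/100$. Vectors carry the maximum norm.

*The schedule.* For $1\le l\le K$ put

$$\varepsilon_l=4^l\kappa,\qquad \varphi_l(X)=-\cos(2\pi/3+\varepsilon_lX)/\varepsilon_l.$$

Given $v=(v_1,\dots,v_K)$, define $X_0=X$ and

$$\varphi_l(X_l)=\varphi_l(X_{l-1})+v_l. \tag{2}$$

On the complex disc $|X|\le10$ we have $|\varphi_l'-1|\le1/2$. So for $|X|<9$ and $\|v\|<1/(2K)$, the contraction principle gives successive solutions of (2) with $|X_l-X_{l-1}|\le2|v_l|$. They are holomorphic in $(X,v)$, and real for real data. Write

$$X_K=X+E_v(X),$$

so that $|E_v(X)|\le1$ and $E_0=0$.

Two steps with $u=-2$ multiply the angle by four, which fixes $2\pi/3$ modulo $2\pi$. Use $u=-2-2\varepsilon_lv_l$ at step $2l$ for $l\le K$, and $u=-2$ at all other steps. By (2), the value after $2l$ steps is $\chi(4^lX_l)$. If $B\ge4^D$, the final value is therefore $\chi(BX+BE_v(X))$.

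The function $\chi$ has period $4^D$, which divides $B$. Hence for $X=j+e$ the final value is

$$\chi\big(Be+BE_v(j+e)\big).$$

It suffices to find a real $v$ for which, at each $j$, the first $d$ Taylor coefficients of $E_v$ are

$$(y_j/B,\,0,\dots,0). \tag{3}$$

Indeed, Cauchy's estimate bounds the remaining coefficients by $1$, which gives $|E_v(j+e)-y_j/B|\le2|e|^d$.

*The linearized problem.* For a function of $X$, call the list of its first $d$ Taylor coefficients at $0,\dots,7$ its *jet*. Let $\Psi(v)\in\mathbb C^K$ be the jet of $E_v$. Then $\Psi$ is holomorphic, $\Psi(0)=0$, and $\|\Psi\|\le1$. By (2), column $l$ of $\Psi'(0)$ is the jet of $1/\varphi_l'(X)=h(\varepsilon_lX)$, where

$$h(\zeta)=\sec(\pi/6+\zeta)=\sum_{m\ge0}h_m\zeta^m.$$

The coefficients $h_m$ are bounded, because the radius of convergence is $\pi/3>1$. The $m$th derivative of $\sec$ is $\sec$ times a polynomial in $\tan$ with nonnegative coefficients and leading term $m!\tan^m$. Since $\tan(\pi/6)>1/2$, it follows that $h_m\ge2^{-m}$.

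Splitting the series at $m=K$ gives

$$\Psi'(0)=S\Delta T+R,$$

with the following factors.

- $S$ has as columns the jets of $1,X,\dots,X^{K-1}$. It is invertible by Hermite interpolation.
- $\Delta$ is diagonal, with entries $h_m\rho^m$ for $0\le m<K$. Thus $\|\Delta^{-1}\|\le(2/\rho)^{K-1}$.
- $T$ is the invertible Vandermonde matrix $T_{ml}=4^{(l-K)m}$.
- $R$ has entries $O((8\rho)^K)$, since the jet of $X^m$ has norm at most $8^m$.

The matrices $S$ and $T$ do not depend on $\rho$, and their entries are rationals of $\mathrm{poly}(K)$ bits. By Cramer's rule their inverses have norm at most $2^{\mathrm{poly}(K)}$. Therefore

$$\|(S\Delta T)^{-1}R\|\le\rho\,2^{\mathrm{poly}(K)}.$$

Choose $D=\mathrm{poly}(K)$ so that this is at most $1/2$. Then $\|\Psi'(0)^{-1}\|\le A$ for some $A=2^{\mathrm{poly}(K)}$.

*The exact problem.* Cauchy's estimates give $\|\Psi'(v)-\Psi'(0)\|\le\mathrm{poly}(K)\|v\|$ for $\|v\|\le1/(4K)$. This is at most $1/(2A)$ on a ball of some radius $r_0=2^{-\mathrm{poly}(K)}$. For any real target $y$ with $\|y\|\le r_0/(2A)$, the map

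$$v\mapsto v-\Psi'(0)^{-1}(\Psi(v)-y)$$

is then a contraction of the real ball of radius $r_0$ into itself. Its fixed point solves $\Psi(v)=y$. The target (3) has norm at most $8/B$, so $B_0=\max\{4^D,16A/r_0\}$ suffices. ∎

In what follows, a circuit of *size* $s$ has $s$ nodes in all. These are $n\ge1$ inputs together with gates of fan-in at most two.

**Lemma 6** *For every circuit of size $s$ there are numbers $B\ge64$ and $|\beta|\le1$, an affine function $\Lambda$, and a schedule of $\mathrm{poly}(s)$ maps $Y\mapsto Y^2+u$ with $|u|\le3$, having the following property. For input bits $a_0,\dots,a_{n-1}$, put $\xi=\sum_ja_jB^{-j}$. Started at $-1+\beta\xi$, the schedule stays in $[-2,2]$ and ends at a point where $\Lambda$ is within $1/8$ of the circuit's output. Both $B$ and the coefficients of $\Lambda$ have magnitude at most $2^{\mathrm{poly}(s)}$.*

**Proof:** Use a queue of $s$ bits, one per node in topological order, together with a two-bit register. Initially the queue holds the inputs followed by zeros, and the register is zero. A *move* removes the front bit, updates the register and appends a bit. The update and the appended bit are functions of the old register and the removed bit, and these functions may differ from move to move.

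One revolution of $s$ moves evaluates one gate. Its operands are copied into the register as they pass, and its value is written when its own cell passes. A final revolution clears the queue and leaves the output, $0$ or $1$, in the register. At most $s^2$ moves are needed.

Put $d=2s^2+3$, and take $\chi$ and $B=2^{\mathrm{poly}(s)}\ge64$ from Lemma 5. Encode register value $g\in\{0,1,2,3\}$ and queue $a_0,\dots,a_{s-1}$ as

$$X=2g+\sum_{m<s}a_mB^{-m}.$$

Then $X=j+e$, with $j=2g+a_0$ and $0\le e\le2/B$. A move that produces register value $g'$ and appends $a'$ changes $X$ to

$$y_j+Be,\qquad y_j=2g'+a'B^{1-s}.$$

Lemma 5 supplies a schedule for each move.

To enter this encoding, take $\beta=-\sqrt3\,\kappa4^{-m}$. Then $-1+\beta\xi=\chi(4^{-m}\xi+O(16^{-m}))$. After $2m$ steps with $u=-2$, this becomes $\chi(\xi+O(4^{-m}))$. Choose $m=\mathrm{poly}(s)$ so that the error in the argument is at most $(3/B)^d$.

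Let $e_l$ be the magnitude of this error after $l$ moves. As long as $e_l\le1/B$, Lemma 5 gives

$$e_{l+1}\le Be_l+2B(3/B)^d.$$

By induction, and since $3\le B^{1/3}$, for all $l\le s^2$ we have

$$e_l\le(3B)^l(3/B)^d\le B^{4l/3-2d/3}\le B^{-2}.$$

The final argument is thus within $B^{-2}$ of twice the output. Define $\Lambda$ by $\Lambda(\chi(0))=0$ and $\Lambda(\chi(2))=1$. Since $\kappa\le|\chi'|\le2\kappa$ on $[-1,3]$, it has the required accuracy and magnitude. ∎

It remains to generate this schedule with a bounded number of units.

**Theorem 3** *There is an absolute constant $N_0$ with the following property. Let $f$ have a smooth fold. For every circuit of size $s$, there is an RCC network with transfer function $f$ and at most $N_0$ units that evaluates it. The network reads the $n$ input bits in its first $n$ steps. At a fixed time $\mathrm{poly}(s)$, an affine function of its unit values is within $1/4$ of the circuit's output. All parameters are rational numbers of $\mathrm{poly}(s)$ bits, where the polynomial may depend on $f$.*

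**Proof:** Take the schedule of Lemma 6. Its maps have slope at most $5$ on $[-5/2,5/2]$. So there is a $\zeta=2^{-\mathrm{poly}(s)}$ such that errors of size $\zeta$, at the start and after each map, change the final value of $\Lambda$ by at most $1/16$.

First build an ideal network, assuming access to five prescribed streams of signs $\pm1$. The streams do not depend on the input.

*Input.* The unit $Z(t)=Z(t-1)/B+i(t)$, started at $0$, holds $\xi$ at time $n$, once the circuit's inputs are numbered in reverse order of arrival.

*Controls.* The unit $A(t)=A(t-1)/2+\sigma(t)$ starts at $0$ and is driven by the first stream $\sigma$. It stays in $[-2,2]$. Every number in that interval has an expansion $\sum_{j\ge0}\pm2^{-j}$. Hence $P$ suitably chosen signs bring $2A$ within $8\cdot2^{-P}$ of any required control, whatever the previous value was. Choose $P=\mathrm{poly}(s)$, at least $3$, so that this error is below $\zeta/2$.

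*The working unit.* This unit must wait while each control is assembled. It obeys $V(t)=(V(t-1)+v(t))^2$, and it represents $Y$ as $V=\frac14+\eta Y$ for a small $\eta$. For bounded $Y$ it has three operations, each accurate to $O(\eta)$ in $Y$.

- To wait, use $v=\frac14$. The result is $\frac14+\eta(Y+\eta Y^2)$.
- To add $\beta Z$ to $Y$, use $v=\frac14+\eta\beta Z$.
- To replace $Y$ by $Y^2+2A$, use in succession

$$v=-\tfrac14,\qquad v=\tfrac1{2\eta},\qquad v=\tfrac12-\tfrac1{4\eta^2}+2\eta A.$$

In the last operation the successive values of $V$ are

$$\eta^2Y^2,\qquad \tfrac1{4\eta^2}+\eta Y^2+\eta^4Y^4,\qquad \tfrac14+\eta(Y^2+2A)+O(\eta^2).$$

The unit starts at $Y=-1$, waits, and adds $\beta Z$ at time $n$. For each map of the schedule, it then waits $P-3$ steps and performs the three-step operation. A choice $\eta=2^{-\mathrm{poly}(s)}$ keeps the initial error, and the error per map, below $\zeta$.

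The other four streams mark the four kinds of step that are not waiting steps. So $v(t)$ is a polynomial of degree two in the streams, $Z(t)$ and $A(t)$, and a bounded number of memoryless units computes it.

*The streams.* Each stream is produced by one unit obeying, after a shift of variable,

$$S(t)=S(t-1)^2-M^2,\qquad M\ge2.$$

If $|S(t)|\le M+1$, its two preimages $\pm\sqrt{M^2+S(t)}$ are within $1$ of $\pm M$. Choosing preimages backward in time gives an initial value for which $S(t)/M$ follows any prescribed finite sequence of signs to within $1/M$.

In the rest of the network, all weights and values are at most $2^{\mathrm{poly}(s)}$, independently of $M$. Small errors there grow by a factor of at most $2^{\mathrm{poly}(s)}$ per step, and there are $\mathrm{poly}(s)$ steps. So some $M=2^{\mathrm{poly}(s)}$ keeps the effect on the output below $1/32$.

A bound of the same form now holds for the whole ideal network. Apply Lemma 4 with $R=2^{\mathrm{poly}(s)}$ and an error $2^{-\mathrm{poly}(s)}$ small enough that, with the output coefficients also rounded, the output changes by at most a further $1/32$. The total error is at most $1/4$. ∎

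**Corollary 1** *Let $f$ have a smooth fold, be Lipschitz, and be computable in polynomial time. Consider families of networks with transfer function $f$, one for each input length $n$, that have parameters of $\mathrm{poly}(n)$ bits and give their answer to within $1/4$ after $\mathrm{poly}(n)$ steps. The binary languages they decide are exactly those of P/poly. This holds both for fully connected networks of $\mathrm{poly}(n)$ units and for RCC networks of at most $N_0$ units.*

**Proof:** Theorem 3 gives every language with circuits of polynomial size. Conversely, in any such network, magnitudes and errors grow by a factor of at most $2^{\mathrm{poly}(n)}$ per step. Given the parameters as advice, the network can therefore be simulated with polynomial precision in polynomial time. ∎

## 6 Conclusion

For locally Lipschitz units with bounded values and an output margin, the restriction to self-connections excludes some FSA exactly when the transfer function is monotone. A single fold lets the lower units rearrange the states of a higher unit without ever seeing them. If the fold is smooth, this can be done stably with three recurrent units. At polynomial precision, a bounded number of such units also decides the same languages in polynomial time as fully connected networks of polynomial size, under the assumptions of Corollary 1.

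The noise tolerated in Theorem 2 depends on the automaton, which is consistent with Ring's limitation for a fixed number of values. The weights in Theorem 3 depend on the circuit, and nothing is claimed about finding any of these weights by learning. Two questions remain open here: whether Theorem 1(a) holds for every continuous non-monotone function, and whether a single Gaussian RCC network can simulate a Turing machine on inputs of all lengths with polynomial slowdown.

# References

Casey, M. (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8(6):1135–1178.

Fahlman, S. E. (1991). The recurrent cascade-correlation architecture. In *Advances in Neural Information Processing Systems 3*, pages 190–196.

Friedman, A. D. (1966). Feedback in synchronous sequential switching circuits. *IEEE Transactions on Electronic Computers*, EC-15(3):354–367.

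Giles, C., Chen, D., Sun, G., Chen, H., Lee, Y., and Goudreau, M. (1995). Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution. *IEEE Transactions on Neural Networks*, 6(4):829–836.

Knorozova, N. A. and Ronca, A. (2024). On the expressivity of recurrent neural cascades. In *AAAI Conference on Artificial Intelligence*. arXiv:2312.09048.

Kremer, S. C. (1996). Finite state automata that recurrent cascade-correlation cannot represent. In *Advances in Neural Information Processing Systems 8*.

Krohn, K. and Rhodes, J. (1965). Algebraic theory of machines. I. *Transactions of the American Mathematical Society*, 116:450–464.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867.

Li, S., Li, W., Cook, C., Zhu, C., and Gao, Y. (2018). Independently recurrent neural network (IndRNN): Building a longer and deeper RNN. In *IEEE Conference on Computer Vision and Pattern Recognition*.

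Li, T.-Y. and Yorke, J. A. (1975). Period three implies chaos. *American Mathematical Monthly*, 82(10):985–992.

Merrill, W., Jiang, H., Li, Y., Lin, A., and Sabharwal, A. (2026). Why are linear RNNs more parallelizable? arXiv:2603.03612.

Merrill, W., Petty, J., and Sabharwal, A. (2024). The illusion of state in state-space models. In *International Conference on Machine Learning*.

Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. (2014). On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems 27*.

Peng, B., et al. (2025). RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456.

Ring, M. (1998). RCC cannot compute certain FSA, even with arbitrary transfer functions. In *Advances in Neural Information Processing Systems 10*, pages 619–625.

Rojas, C. and Yampolsky, M. (2026). The computational capacity of the logistic family. arXiv:2611.03028.

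Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.

Siegelmann, H. T. and Sontag, E. D. (1994). Analog computation via neural networks. *Theoretical Computer Science*, 131(2):331–360.

Ulam, S. M. and von Neumann, J. (1947). On combination of stochastic and deterministic processes. *Bulletin of the American Mathematical Society*, 53:1120.
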